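# A SHORT PROOF THAT LEARNABLE CHANNEL ATTENTION LEARNS SPHERICAL POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of *Learning Spherical Polynomials by Learnable Channel Attention*. The theorem concerns a finite ReLU network trained by gradient descent (GD) in two stages. It asserts that the first stage strictly enlarges the prediction space, and it bounds the final regression risk in expectation and with high probability. We derive both risk bounds from one deterministic inequality. Its approximation term is controlled by Markov's inequality on disjoint blocks of channels, and its noise term by one Gaussian integral. Strict enlargement follows from a linear dependence among the powers of the gate. The proof needs no Bernstein inequality, covering argument, hypercontractivity, or Rademacher complexity. It gives every conclusion of the theorem under a slightly weaker width condition.

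## 1 INTRODUCTION

This note concerns regression of a low-degree polynomial on the unit sphere of $\mathbb R^d$ by a ReLU network with $m$ channels and a trainable gate. Anonymous (2026), called *the source paper* below, trains the gate by one GD step on half of $n$ observations and the output layer by GD on the other half. Its main result, Theorem 4.1, shows that the gate creates new prediction functions. It also shows that $n\asymp d^{\ell_0}(\log d)^4$ and $m\asymp d^{\ell_0}(\log d)^2$ give risk $O((\log d)^{-2})$ for targets of degree $\ell_0$ with bounded $L^2$ norm. The original proof fills three appendices and uses several layers of concentration estimates.

**Question.** How much of this machinery does the theorem need, if we keep its finite-variance expectation bound and its exact dependence on the confidence level and the effective dimension?

**Contributions.** We prove the whole theorem from textbook facts about spherical harmonics and the Golden–Thompson trace inequality. No result of the source paper is assumed. Four observations shorten the argument.

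1. A finite-dimensional space containing a positive function cannot be closed under multiplication by a nonconstant continuous gate. This gives strict enlargement.
2. The comparison predictor only has to exist, so it may use the best of $t$ disjoint blocks of channels. Markov's inequality then gives error of order $t/m$ with probability $1-e^{-t}$.
3. Averaging the exponential moment of the noise over a Gaussian built from the *population* covariance produces the population effective dimension directly.
4. Inputs with large features can be discarded when bounding the empirical covariance from below. Hence the features need to be small only at most inputs, and no covering of the sphere is required.

### 1.1 Related Work

The source paper contains the only earlier proof of the theorem known to us. We keep and reprove several of its ideas. For stage one, these are the gradient, descent, and feature-change calculations and the use of ReLU kinks. For stage two, they are the integral representation with its rational-root argument, the duplication of coefficients, and the three-term decomposition of the GD iterate. Yang (2026) and Yang & Li (2026a;b) analyze related but different networks.

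The other techniques also have precedents. The spectral analysis of early stopping follows Yao et al. (2007). Sampling an integral representation is Maurey's method (Pisier, 1981; Barron, 1993). Keeping the best of several independent trials is classical confidence amplification (Haussler et al., 1991). Here it replaces the coefficient truncation used in the source paper and, earlier, by Lanthaler & Nelsen (2023).

The Gaussian average is the method of mixtures (de la Peña et al., 2004), in the determinant form of Abbasi-Yadkori et al. (2011). The trace argument is due to Ahlswede & Winter (2002), and Oliveira (2016) emphasizes that regression needs only the lower tail of the covariance. Mourtada & Rosasco (2022) avoid matrix concentration altogether for well-specified ridge regression with bounded features, but obtain bounds only in expectation. Our contribution is to combine these devices into a short proof of this theorem.

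Sections 2 and 3 recall the model and the algorithm. Section 4 states the theorem, and the appendices prove it.

**Notations.** We write $[k]=\{1,\dots,k\}$, $\|\cdot\|_2$ for the Euclidean norm, and $\preceq$ for the positive semidefinite order. For a positive definite matrix $\mathbf C$, put $\|\mathbf u\|_{\mathbf C}^2=\mathbf u^\top\mathbf C\mathbf u$. The uniform probability measure on $\mathbb S^{d-1}$ is $\mu$, and $L^2=L^2(\mu)$. The constant $C_L$ depends only on $L$ and may change between occurrences.

### 1.2 Comparison with the Existing Proof

Table 1: The steps at which the two proofs differ.

| Task | Source paper | This note |
|---|---|---|
| Strict enlargement | Activation regions, analytic continuation, elimination of affine coefficients | One linear dependence |
| Approximation with high probability | Truncated coefficients, an input covariance event, a Hilbert-space Bernstein inequality | Markov's inequality on blocks |
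| Covariance comparison | A net of the sphere, two-sided matrix Bernstein | Pointwise truncation, a one-sided trace bound |
| Noise with high probability | Local Rademacher complexity, a quadratic-form tail, comparison of two effective dimensions | One Gaussian integral |
| Exceptional outcomes | Hypercontractivity, a separate fourth-moment estimate | The same risk inequality with a crude constant |

## 2 PROBLEM SETUP

Let $d\ge3$ and $n\ge4$. The data are $y_i=f^*(\mathbf x_i)+w_i$, $i\in[n]$, with i.i.d. inputs $\mathbf x_i\sim\mu$. The noises are i.i.d., centered, independent of the inputs, and satisfy $\mathbb E w_i^2\le\sigma_0^2$.

Let $Y_{\ell,j}$, $j\in[N(d,\ell)]$, be an $L^2$-orthonormal basis of the spherical harmonics of degree $\ell$. For some $1\le\ell_0\le L$, the target and its two norms are
$$f^*=\sum_{\ell=0}^{\ell_0}\sum_j\beta_{\ell,j}Y_{\ell,j},\qquad B_*^2=\sum_{\ell,j}\beta_{\ell,j}^2,\qquad \Gamma_*^2=\sum_{\ell,j}N(d,\ell)\beta_{\ell,j}^2 .$$
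A predictor $f$ has risk $\mathcal R(f)=\|f-f^*\|_{L^2}^2$.

### 2.1 The ReLU Attention Network

Fix a width $m=4k$. Draw $\mathbf q_1,\dots,\mathbf q_k$ i.i.d. from $\mu$, independently of the data, and set $\mathbf q_{k+j}=-\mathbf q_j$. With $\sigma(u)=\max\{u,0\}$, define
$$\phi_{\mathbf q}(\mathbf x)=\sigma(\sqrt d\,\mathbf q^\top\mathbf x+\tfrac12),\qquad \boldsymbol\phi=(\phi_{\mathbf q_j})_{j\in[2k]},\qquad \mathbf z=\frac1{\sqrt m}\begin{pmatrix}\boldsymbol\phi\\ \boldsymbol\phi\end{pmatrix},\qquad b=\frac1{2k}\sum_{j=1}^{2k}\phi_{\mathbf q_j}.$$
Let $s(u)=1/(1+e^{-u})$. For $\boldsymbol\tau,\mathbf a\in\mathbb R^m$, the gate, the features, and the network are
$$g_{\boldsymbol\tau}=s\big(\sigma(1+\boldsymbol\tau^\top\mathbf z)-1\big),\qquad \boldsymbol\psi_{\boldsymbol\tau}=\sqrt{\frac2m}\begin{pmatrix}g_{\boldsymbol\tau}\boldsymbol\phi\\(1-g_{\boldsymbol\tau})\boldsymbol\phi\end{pmatrix},\qquad f(\boldsymbol\tau,\mathbf a,\cdot)=\mathbf a^\top\boldsymbol\psi_{\boldsymbol\tau}.\tag{1}$$

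## 3 TWO-STAGE GRADIENT DESCENT

Put $H_n=\log(en)$, $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$, $I_1=[n_1]$, and $I_2=[n]\setminus I_1$.

**Training Stage One: The Gate.** For $c\in\{0,1\}$, let $\mathbf a_c$ have its first $m/2$ entries equal to $(c+1)\sqrt{2/m}$ and the others equal to $(c-1)\sqrt{2/m}$. Then $f(\boldsymbol\tau,\mathbf a_c,\cdot)=b\,(c+2g_{\boldsymbol\tau}-1)$. The two candidate losses and their initial gradients are
$$L_{1,c}(\boldsymbol\tau)=\frac1{2n_1}\sum_{i\in I_1}\big(f(\boldsymbol\tau,\mathbf a_c,\mathbf x_i)-y_i\big)^2,\qquad \mathbf g_c=\nabla L_{1,c}(\mathbf 0)=\frac1{2n_1}\sum_{i\in I_1}\big(cb(\mathbf x_i)-y_i\big)b(\mathbf x_i)\mathbf z(\mathbf x_i).\tag{2}$$
Choose the $c$ with the larger gradient norm, taking $c=0$ in a tie, and call its loss and gradient $L_1$ and $\mathbf g$. The update is $\widehat{\boldsymbol\tau}=-\eta_1\mathbf g$, where
$$\eta_1=\frac1{1+2\sqrt{2(d+1)}\|\mathbf g\|_2+\Lambda_1},\qquad \Lambda_1=\frac1{n_1}\sum_{i\in I_1}\Big(\frac54b(\mathbf x_i)^2+\frac12|y_i|b(\mathbf x_i)\Big)\|\mathbf z(\mathbf x_i)\|_2^2 .$$

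**Training Stage Two: The Output Layer.** Fix $\boldsymbol\psi=\boldsymbol\psi_{\widehat{\boldsymbol\tau}}$. With $\eta=1/(4(d+1))$ and $\mathbf a(0)=\mathbf 0$, run $T=4(d+1)m$ steps of
$$\mathbf a(t+1)=\mathbf a(t)-\frac\eta{n_2}\sum_{i\in I_2}\big(\mathbf a(t)^\top\boldsymbol\psi(\mathbf x_i)-y_i\big)\boldsymbol\psi(\mathbf x_i).\tag{3}$$
The output is $\widehat f=\mathbf a(T)^\top\boldsymbol\psi$.

## 4 MAIN RESULTS

### 4.1 The Learned Representation

Let $\mathcal V_0$ and $\mathcal V_1$ be the spans of the coordinates of $\boldsymbol\psi_{\mathbf 0}$ and $\boldsymbol\psi$. Let $K_{\rm RF}$, $K_0$, and $\widehat K$ be the inner-product kernels of $\mathbf z$, $\boldsymbol\psi_{\mathbf 0}$, and $\boldsymbol\psi$. Put $a_g=g_{\widehat{\boldsymbol\tau}}-\frac12$. By (1), the orthogonal map $(\mathbf u,\mathbf v)\mapsto(\mathbf u+\mathbf v,\mathbf u-\mathbf v)/\sqrt2$ acts as
$$\boldsymbol\psi_{\mathbf 0}\mapsto m^{-1/2}(\boldsymbol\phi,\mathbf 0),\qquad \boldsymbol\psi\mapsto m^{-1/2}(\boldsymbol\phi,2a_g\boldsymbol\phi).\tag{4}$$
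Taking spans and inner products in (4) gives $\mathcal V_1=\mathcal V_0+a_g\mathcal V_0$, $K_0=K_{\rm RF}/2$, and
$$\widehat K(\mathbf x,\mathbf x')=K_0(\mathbf x,\mathbf x')+2a_g(\mathbf x)a_g(\mathbf x')K_{\rm RF}(\mathbf x,\mathbf x').\tag{5}$$
Throughout, $\lambda=1/m=1/(\eta T)$. The population covariance and its effective dimension are
$$\boldsymbol\Sigma=\int\boldsymbol\psi\boldsymbol\psi^\top d\mu,\qquad \mathcal N=\operatorname{tr}\big(\boldsymbol\Sigma(\boldsymbol\Sigma+\lambda\mathbf I)^{-1}\big)\le m.$$

### 4.2 Feature Learning and Regression Risk

**Theorem 4.1** (Anonymous, 2026, Theorem 4.1, slightly strengthened). *For each integer $L\ge1$ there are $d_L\ge3$ and $C_L>0$ with the following properties.*

*(i) For every $d\ge3$, all directions, and every first sample, $L_1(\widehat{\boldsymbol\tau})<L_1(\mathbf 0)$ and $\mathcal V_0\subsetneq\mathcal V_1$. Identities (4) and (5) hold, and*
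$$0<\int\|\boldsymbol\psi-\boldsymbol\psi_{\mathbf 0}\|_2^2\,d\mu=\int\big(\widehat K(\mathbf x,\mathbf x)-K_0(\mathbf x,\mathbf x)\big)d\mu(\mathbf x)\le\frac{57}{1024(d+1)}.\tag{6}$$

*(ii) If $d\ge d_L$ and*
$$512H_n\le m\le n/(512H_n),\tag{7}$$
*then*
$$\mathbb E\,\mathcal R(\widehat f)\le C_L\Big(\frac{\Gamma_*^2}m+\frac{\sigma_0^2m}n\Big).\tag{8}$$

*(iii) In the setting of (ii), suppose also that $\mathbb Ee^{uw_i}\le e^{u^2\sigma_0^2/2}$ for all real $u$. Let $\delta\in(0,1)$ and $t_\delta=\log(8/\delta)$. With probability at least $1-\delta-n^{-9}$,*
$$\mathcal R(\widehat f)\le C_L\Big[\frac{\Gamma_*^2t_\delta}m+\frac{\sigma_0^2(\mathcal N+t_\delta)}{n_2}\Big]\le2C_L\Big[\frac{\Gamma_*^2t_\delta}m+\frac{\sigma_0^2(m+t_\delta)}n\Big].\tag{9}$$

*(iv) Let $d\to\infty$ with $\ell_0$ fixed, $B_*$ and $\sigma_0$ bounded, $n\asymp d^{\ell_0}(\log d)^4$, and $m=4\lceil n/(4H_n^2)\rceil$. Then $m\asymp d^{\ell_0}(\log d)^2$, and eventually $512(d+H_n)\le m\le n/(512H_n)$. Uniformly over these targets and noise laws, $\mathbb E\mathcal R(\widehat f)=O((\log d)^{-2})$, so the risk tends to zero in probability. The bound (9) is $O((\log d)^{-2})$ for fixed $\delta$. It is $O(\log\log d/(\log d)^2)$ for $\delta=(\log d)^{-a}$ with fixed $a>0$.*

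The original statement assumes $m\ge512(d+H_n)$. It also has an extra term $(B_*^2+\sigma_0^2)n^{-7/2}$ in (8), and $3n^{-8}$ in place of $n^{-9}$. It therefore follows from the version above.

**Proof roadmap.**

*Step 1. Stage one.* Proposition B.1 proves (i).

*Step 2. A deterministic risk inequality.* Lemma C.1 bounds the risk by $(1+7\kappa)(J_*+W)$. Here $\kappa$ compares the population and empirical covariances, $J_*$ is an approximation cost, and $W$ is a quadratic form in the noise.

*Step 3. The three quantities.* Lemmas C.2 and C.3 bound $J_*$, Lemma C.4 bounds $\kappa$, and Lemma C.5 bounds $W$.

*Step 4. Assembly.* Taking expectations gives (ii), a union bound gives (iii), and substitution gives (iv).

## 5 CONCLUSION

The two halves of the theorem depend on different properties of the gate. Strict enlargement needs only that it is continuous and nonconstant. Our risk bounds need only that it is computed without the second sample and that its two weights sum to one and stay near $1/2$. Each half then has a short proof.

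---

**Guide to the appendix.** Appendix A lists the classical facts that we use. Appendices B and C form the complete proof of Theorem 4.1. Appendix D is not needed for that theorem. It recovers the extra assertions in the source paper's longer formulation, its Theorem C.1.

## A CLASSICAL TOOLS

Let $U=\sqrt d\,\mathbf q^\top\mathbf x$, where one of the two unit vectors is fixed and the other has law $\mu$. Let $G$ be standard normal.

**(A1) Moments.** The odd moments of $U$ vanish, and
$$\mathbb EU^{2j}=\frac{d^j}{d(d+2)\cdots(d+2j-2)}\,\mathbb EG^{2j}.$$
Thus each even moment is at most that of $G$ and tends to it as $d\to\infty$. In particular, $\mathbb EU^2=1$, $\mathbb EU^4\le3$, and $\mathbb Ee^{U^2/4}\le\sqrt2$.

**(A2) Spherical harmonics** (Atkinson & Han, 2012). One has $N(d,\ell)\le d^\ell$, and the spherical Laplacian satisfies $-\Delta Y_{\ell,j}=\ell(\ell+d-2)Y_{\ell,j}$. Let $p_{\ell,d}$ be the orthonormal polynomials of the law of $U$, with positive leading coefficients. For continuous $F$, the Funk–Hecke formula reads
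$$\int F(\sqrt d\,\mathbf q^\top\mathbf x)Y_{\ell,j}(\mathbf q)\,d\mu(\mathbf q)=\frac{\mathbb E[F(U)p_{\ell,d}(U)]}{\sqrt{N(d,\ell)}}\,Y_{\ell,j}(\mathbf x).$$

**(A3) Golden–Thompson inequality** (see Forrester & Thompson, 2014). Real symmetric matrices satisfy $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$.

## B FEATURE LEARNING AND KERNEL EVOLUTION

Put $S(\mathbf x)=k^{-1}\sum_{j=1}^k d\,(\mathbf q_j^\top\mathbf x)^2\le d$. Applying $\sigma(u)\ge u$ and $\sigma(u)^2\le u^2$ to each pair of opposite directions gives
$$\tfrac12\le b=m^{-1/2}\mathbf 1^\top\mathbf z\le\|\mathbf z\|_2,\qquad \|\mathbf z\|_2^2\le S+\tfrac14<d+1.\tag{10}$$
The definition of $\eta_1$ gives $\|\widehat{\boldsymbol\tau}\|_2^2<1/(8(d+1))$. Hence the score $h=\widehat{\boldsymbol\tau}^\top\mathbf z$ satisfies $|h|<1/2$, and $g_{\boldsymbol\tau}=s(\boldsymbol\tau^\top\mathbf z)$ for all $\boldsymbol\tau$ near the segment $[\mathbf 0,\widehat{\boldsymbol\tau}]$. Since $0<s'\le1/4$,
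$$|a_g|\le\tfrac14|h|<\tfrac18,\qquad \|\boldsymbol\psi\|_2^2=(\tfrac12+2a_g^2)\|\mathbf z\|_2^2\le\tfrac{17}{32}(S+\tfrac14).\tag{11}$$

**Proposition B.1.** *For $d\ge3$, all directions, and every first sample, $\|\mathbf g\|_2\ge1/32$ and $L_1(\widehat{\boldsymbol\tau})\le L_1(\mathbf 0)-\eta_1\|\mathbf g\|_2^2/2$. Moreover, $a_g$ is nonconstant, $\mathcal V_0\subsetneq\mathcal V_1$, and (6) holds.*

*Proof.* **Step 1. Descent.** By (2) and (10),
$$m^{-1/2}\mathbf 1^\top(\mathbf g_1-\mathbf g_0)=\frac1{2n_1}\sum_{i\in I_1}b(\mathbf x_i)^3\ge\frac1{16},$$
so $\|\mathbf g\|_2\ge1/32$. At a fixed input, the prediction as a function of the score is $F(u)=b\,(c+2s(u)-1)$. It satisfies $|F|\le2b$ and $|F'|,|F''|\le b/2$. The second derivative of $(F-y)^2/2$ is therefore at most $5b^2/4+|y|b/2$, and so $\nabla^2L_1\preceq\Lambda_1\mathbf I$ on $[\mathbf 0,\widehat{\boldsymbol\tau}]$. Taylor's theorem and $\eta_1\Lambda_1<1$ give the stated decrease.

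**Step 2. The gate is nonconstant.** The nonzero vector $\widehat{\boldsymbol\tau}$ lies in the span of the $\mathbf z(\mathbf x_i)$. It cannot be orthogonal to all of them, so $h\not\equiv0$. Write $h=\sum_{\mathbf q}c_{\mathbf q}\phi_{\mathbf q}$ over distinct directions, and pick $\mathbf q$ with $c_{\mathbf q}\ne0$.

The function $\phi_{\mathbf q}$ fails to be differentiable exactly on the $(d-2)$-sphere that the hyperplane $\sqrt d\,\mathbf q^\top\mathbf x=-1/2$ cuts from $\mathbb S^{d-1}$. The other directions give different hyperplanes, which meet this $(d-2)$-sphere in null sets because $d\ge3$. At some point, therefore, exactly one term of $h$ is not differentiable. Thus $h$ is nonconstant, and so is $a_g=s(h)-1/2$.

**Step 3. Strict enlargement.** Recall that $\mathcal V_1=\mathcal V_0+a_g\mathcal V_0$. If $\mathcal V_1=\mathcal V_0$, then $b,a_gb,a_g^2b,\dots$ all lie in the finite-dimensional space $\mathcal V_0$. Hence $p(a_g)\,b=0$ for a nonzero polynomial $p$. Since $b>0$, the function $a_g$ takes finitely many values. It is continuous on a connected set, so it is constant, contrary to Step 2.

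**Step 4. The size of the change.** By (4) and (5), both integrands in (6) equal $2a_g^2\|\mathbf z\|_2^2$. This function is continuous and not identically zero, so its integral is positive. By (10), (11), Jensen's inequality, and (A1), the integral is at most
$$\frac{\|\widehat{\boldsymbol\tau}\|_2^2}8\int\|\mathbf z\|_2^4\,d\mu\le\frac{\mathbb E(U^2+1/4)^2}{64(d+1)}\le\frac{57}{1024(d+1)}.\qquad\square$$

## C PROOFS OF THE RISK BOUNDS

Let $\mathscr F_1$ be generated by the directions and the first sample, and let $\mathscr F_2$ also include the second-sample inputs. In this appendix, $i$ ranges over $I_2$. Write $\boldsymbol\psi_i=\boldsymbol\psi(\mathbf x_i)$ and $\|r\|_n^2=n_2^{-1}\sum_ir(\mathbf x_i)^2$, and set
$$\widehat{\boldsymbol\Sigma}=\frac1{n_2}\sum_i\boldsymbol\psi_i\boldsymbol\psi_i^\top,\qquad \widehat{\mathbf C}=\widehat{\boldsymbol\Sigma}+\lambda\mathbf I,\qquad \boldsymbol\zeta=\frac1{n_2}\sum_iw_i\boldsymbol\psi_i,\qquad W=\boldsymbol\zeta^\top\widehat{\mathbf C}^{-1}\boldsymbol\zeta .$$
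The approximation cost is
$$J(\mathbf a)=\|f^*-\mathbf a^\top\boldsymbol\psi\|_{L^2}^2+\|f^*-\mathbf a^\top\boldsymbol\psi\|_n^2+\lambda\|\mathbf a\|_2^2,\qquad J_*=\min_{\mathbf a\in\mathbb R^m}J(\mathbf a).$$

### C.1 A Deterministic Inequality for Gradient Descent

**Lemma C.1.** *On every outcome with $\boldsymbol\Sigma\preceq\kappa\widehat{\mathbf C}$, one has $\mathcal R(\widehat f)\le(1+7\kappa)(J_*+W)$.*

*Proof.* Let $q_T(u)=\eta\sum_{t<T}(1-\eta u)^t$, so that $1-uq_T(u)=(1-\eta u)^T$. By (10) and (11), every eigenvalue $u$ of $\widehat{\boldsymbol\Sigma}$ has $0\le\eta u\le1$. Since $\eta T=1/\lambda$,
$$0\le uq_T(u)\le1,\qquad 0\le\lambda q_T(u)\le1,\qquad 0\le(1-\eta u)^T\le e^{-u/\lambda}\le\frac\lambda{u+\lambda}.\tag{12}$$
Fix any $\mathbf a$, and put $r=f^*-\mathbf a^\top\boldsymbol\psi$ and $\mathbf e=(r(\mathbf x_i))_i/\sqrt{n_2}$. Let $\mathbf D$ have rows $\boldsymbol\psi_i^\top/\sqrt{n_2}$, so that $\mathbf D^\top\mathbf D=\widehat{\boldsymbol\Sigma}$. Solving (3) gives $\mathbf a(T)=q_T(\widehat{\boldsymbol\Sigma})(\widehat{\boldsymbol\Sigma}\mathbf a+\mathbf D^\top\mathbf e+\boldsymbol\zeta)$, that is,
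$$\mathbf a(T)-\mathbf a=-(\mathbf I-\eta\widehat{\boldsymbol\Sigma})^T\mathbf a+q_T(\widehat{\boldsymbol\Sigma})\mathbf D^\top\mathbf e+q_T(\widehat{\boldsymbol\Sigma})\boldsymbol\zeta.\tag{13}$$
The bounds (12) imply
$$(u+\lambda)(1-\eta u)^{2T}\le\lambda,\qquad (u+\lambda)\,u\,q_T(u)^2\le2,\qquad (u+\lambda)q_T(u)^2\le\frac4{u+\lambda}.$$
Hence the three terms of (13) have squared $\widehat{\mathbf C}$-norms at most $\lambda\|\mathbf a\|_2^2$, $2\|r\|_n^2$, and $4W$. Since $\|\mathbf c^\top\boldsymbol\psi\|_{L^2}^2=\mathbf c^\top\boldsymbol\Sigma\mathbf c\le\kappa\|\mathbf c\|_{\widehat{\mathbf C}}^2$ for every $\mathbf c$,
$$\|\widehat f-f^*\|_{L^2}\le\|r\|_{L^2}+\sqrt{\kappa\lambda}\,\|\mathbf a\|_2+\sqrt{2\kappa}\,\|r\|_n+\sqrt{4\kappa W}.\tag{14}$$
Apply Cauchy–Schwarz and minimize over $\mathbf a$. $\square$

### C.2 Approximation by the Best Block

**Lemma C.2.** *For $d\ge d_L$ there are a polynomial $v$ and a number $V\le C_L\Gamma_*^2$ such that $\|v\|_{L^2}^2\le V$ and, for every $\mathbf x\in\mathbb S^{d-1}$,*
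$$\int v(\mathbf q)\phi_{\mathbf q}(\mathbf x)\,d\mu(\mathbf q)=f^*(\mathbf x),\qquad \int v(\mathbf q)^2\phi_{\mathbf q}(\mathbf x)^2\,d\mu(\mathbf q)\le V.$$

*Proof.* **Step 1. The representation.** Put $\alpha_{\ell,d}=\mathbb E[\sigma(U+\frac12)p_{\ell,d}(U)]$. By (A1), $U\to G$ in law as $d\to\infty$, with every power uniformly integrable. Gram–Schmidt depends continuously on the moments, so $p_{\ell,d}$ tends coefficientwise to the normalized Hermite polynomial $\mathrm{He}_\ell/\sqrt{\ell!}$. Therefore
$$\sqrt{\ell!}\,\alpha_{\ell,d}\longrightarrow\mathbb E[\sigma(G+\tfrac12)\mathrm{He}_\ell(G)].$$
This limit is positive for $\ell=0$. Let $\gamma$ be the normal density. Integration by parts with $(\gamma\,\mathrm{He}_{j-1})'=-\gamma\,\mathrm{He}_j$ evaluates the limit as $\Pr[G>-\frac12]$ for $\ell=1$, and as $\gamma(\frac12)\mathrm{He}_{\ell-2}(-\frac12)$ for $\ell\ge2$. The last number is nonzero, because a monic polynomial with integer coefficients cannot vanish at $-\frac12$.

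Thus $\alpha_{\ell,d}^{-2}\le C_L$ for all $\ell\le L$ once $d\ge d_L$. By (A2), the polynomial
$$v=\sum_{\ell,j}\sqrt{N(d,\ell)}\,\alpha_{\ell,d}^{-1}\beta_{\ell,j}Y_{\ell,j}$$
represents $f^*$, and $\|v\|_{L^2}^2\le C_L\Gamma_*^2$.

**Step 2. The second moment.** Fix $\mathbf x$ and put $u(\mathbf q)=\mathbf q^\top\mathbf x$. In this step, norms are in $L^2$ and gradients are spherical. We have $|\nabla u|\le1$. By (A2), $-\Delta u=(d-1)u$ and
$$\|\nabla v\|^2\le L(L+d-2)\|v\|^2\le L^2(d-1)\|v\|^2.$$
Integration by parts gives
$$(d-1)\|uv\|^2=\int\nabla u\cdot\nabla(uv^2)\,d\mu\le\|v\|^2+2L\sqrt{d-1}\,\|uv\|\,\|v\|.$$
Hence $\sqrt{d-1}\,\|uv\|\le3L\|v\|$. Since $\phi_{\mathbf q}(\mathbf x)^2\le2du^2+\frac12\le3(d-1)u^2+1$, we may take $V=28L^2\|v\|^2$. $\square$

**Lemma C.3.** *For $d\ge d_L$, one has $J_*\le2V$ on every outcome, $\mathbb EJ_*\le12V/m$, and*
$$\Pr[J_*>66Vt/m]\le e^{-t}\quad\text{for every integer }t\ge1.$$

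*Proof.* Lemma C.2 gives $f^*(\mathbf x)^2\le V$ everywhere, so $J_*\le J(\mathbf 0)\le2V$.

**Step 1. One block.** Condition on the second-sample inputs only. For a block $B\subseteq[k]$ of size $p$, let $\mathbf a_B$ have entries $\sqrt{m/2}\,v(\mathbf q_j)/p$ at positions $j$ and $j+m/2$ for $j\in B$, and zeros elsewhere. The two gate weights sum to one, so
$$\mathbf a_B^\top\boldsymbol\psi=\frac1p\sum_{j\in B}v(\mathbf q_j)\phi_{\mathbf q_j},\qquad \lambda\|\mathbf a_B\|_2^2=\frac1{p^2}\sum_{j\in B}v(\mathbf q_j)^2 .$$
Under our conditioning, $J(\mathbf a_B)$ is thus a function of $(\mathbf q_j)_{j\in B}$ alone. At every input, the first average has mean $f^*(\mathbf x)$ and variance at most $V/p$. The second expression has mean at most $V/p$. Hence $J(\mathbf a_B)$ has conditional mean at most $3V/p$. Taking $B=[k]$ gives $\mathbb EJ_*\le12V/m$.

**Step 2. The best of $t$ blocks.** If $t>k$, the tail bound follows from $J_*\le2V$. Otherwise take $t$ disjoint blocks of size $p=\lfloor k/t\rfloor\ge m/(8t)$. Their costs are conditionally independent, with means at most $24Vt/m$. Since $66>24e$, Markov's inequality shows that each cost exceeds $66Vt/m$ with probability at most $1/e$. The event $J_*>66Vt/m$ requires all $t$ costs to do so. $\square$

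### C.3 The Lower Tail of the Covariance

**Lemma C.4.** *One always has $\boldsymbol\Sigma\preceq m\widehat{\mathbf C}$. Under (7), the event $\mathcal E=\{\boldsymbol\Sigma\preceq\frac32\widehat{\mathbf C}\}\in\mathscr F_2$ satisfies $\Pr[\mathcal E^c]\le n^{-9}$.*

*Proof.* By (11), $\operatorname{tr}\boldsymbol\Sigma\le\frac{17}{32}\cdot\frac54<1$, so $\boldsymbol\Sigma\preceq\mathbf I\preceq m\widehat{\mathbf C}$.

**Step 1. Discarding large features.** Put $\widetilde{\boldsymbol\psi}=\boldsymbol\psi\,\mathbb 1_{\{S\le2\}}$ and $\widetilde{\boldsymbol\Sigma}=\int\widetilde{\boldsymbol\psi}\widetilde{\boldsymbol\psi}^\top d\mu$. By (11), $\|\widetilde{\boldsymbol\psi}\|_2^2\le5/4$. Where $S>2$, we have $\|\boldsymbol\psi\|_2^2\le S\le2e^{k(S-2)/4}$, because $k\ge2$.

For each fixed $\mathbf x$, the variable $kS(\mathbf x)$ is a sum of $k$ independent copies of $U^2$. Tonelli's theorem and (A1) give
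$$\mathbb E\operatorname{tr}(\boldsymbol\Sigma-\widetilde{\boldsymbol\Sigma})\le2(2/e)^{k/2}\le2e^{-m/27}.$$
The matrix $\boldsymbol\Sigma-\widetilde{\boldsymbol\Sigma}$ is positive semidefinite. By Markov's inequality, $\boldsymbol\Sigma\preceq\widetilde{\mathbf C}:=\widetilde{\boldsymbol\Sigma}+\lambda\mathbf I$ except with probability $2me^{-m/27}$.

**Step 2. The trace bound.** Condition on $\mathscr F_1$. The matrices
$$\mathbf X_i=\widetilde{\mathbf C}^{-1/2}\big(\widetilde{\boldsymbol\psi}(\mathbf x_i)\widetilde{\boldsymbol\psi}(\mathbf x_i)^\top+\lambda\mathbf I\big)\widetilde{\mathbf C}^{-1/2}$$
are i.i.d. with mean $\mathbf I$, and $0\preceq\mathbf X_i\preceq(\frac54m+1)\mathbf I\preceq\frac43m\mathbf I$. For $\theta=1/(4m)$,
$$\mathbb Ee^{-\theta\mathbf X_i}\preceq\mathbb E\big[\mathbf I-\theta\mathbf X_i+\tfrac12\theta^2\mathbf X_i^2\big]\preceq(1-\tfrac56\theta)\mathbf I.$$
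Removing one summand at a time by (A3) and independence gives $\mathbb E\operatorname{tr}\exp(-\theta\sum_i\mathbf X_i)\le me^{-5\theta n_2/6}$.

If $\sum_i\mathbf X_i$ has an eigenvalue below $2n_2/3$, this trace exceeds $e^{-2\theta n_2/3}$. By Markov's inequality, that has probability at most $me^{-n_2/(24m)}$. Otherwise $\widehat{\mathbf C}\succeq\frac23\widetilde{\mathbf C}$, because restoring the discarded inputs only increases the empirical covariance.

By (7), the two failure probabilities sum to at most $2n(en)^{-18}+n(en)^{-10}\le n^{-9}$. $\square$

### C.4 The Noise Term

**Lemma C.5.** *With $\widehat{\mathcal N}=\operatorname{tr}(\widehat{\boldsymbol\Sigma}\widehat{\mathbf C}^{-1})\le m$, one has $\mathbb E[W\mid\mathscr F_2]\le\sigma_0^2\widehat{\mathcal N}/n_2$. Under the noise assumption of Theorem 4.1(iii), for every $t>0$,*
$$\Pr\Big[\boldsymbol\zeta^\top(\boldsymbol\Sigma+\widehat{\mathbf C})^{-1}\boldsymbol\zeta>\frac{\sigma_0^2(\mathcal N+2t)}{n_2}\Big]\le e^{-t}.$$

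*Proof.* The first claim follows from $\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^\top\mid\mathscr F_2]\preceq\sigma_0^2\widehat{\boldsymbol\Sigma}/n_2$. For the second, we may assume $\sigma_0>0$. Put
$$\mathbf C=\boldsymbol\Sigma+\lambda\mathbf I,\qquad \boldsymbol\xi=\sqrt{n_2}\,\boldsymbol\zeta/\sigma_0,\qquad Z=\boldsymbol\xi^\top(\mathbf C+\widehat{\boldsymbol\Sigma})^{-1}\boldsymbol\xi,$$
and note that $\mathbf C+\widehat{\boldsymbol\Sigma}=\boldsymbol\Sigma+\widehat{\mathbf C}$. The noise assumption gives
$$\mathbb E\big[\exp(\mathbf u^\top\boldsymbol\xi-\tfrac12\mathbf u^\top\widehat{\boldsymbol\Sigma}\mathbf u)\mid\mathscr F_2\big]\le1\qquad(\mathbf u\in\mathbb R^m).$$
Integrate over a centered Gaussian $\mathbf u$ with covariance $\mathbf C^{-1}$. Completing the square yields
$$\mathbb E[e^{Z/2}\mid\mathscr F_2]\le\Big(\frac{\det(\mathbf C+\widehat{\boldsymbol\Sigma})}{\det\mathbf C}\Big)^{1/2}\overset{①}{\le}\prod_i\Big(1+\frac{\boldsymbol\psi_i^\top\mathbf C^{-1}\boldsymbol\psi_i}{n_2}\Big)^{1/2}.$$
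For ①, add the rank-one terms of $\widehat{\boldsymbol\Sigma}$ to $\mathbf C$ one at a time, using $\det(\mathbf A+\mathbf c\mathbf c^\top)=(1+\mathbf c^\top\mathbf A^{-1}\mathbf c)\det\mathbf A$ with $\mathbf A\succeq\mathbf C$.

Given $\mathscr F_1$, the variables $\boldsymbol\psi_i^\top\mathbf C^{-1}\boldsymbol\psi_i$ are independent with mean $\mathcal N$. Jensen's inequality gives
$$\mathbb E[e^{Z/2}\mid\mathscr F_1]\le(1+\mathcal N/n_2)^{n_2/2}\le e^{\mathcal N/2}.$$
Since $\mathcal N$ is $\mathscr F_1$-measurable, Markov's inequality gives $\Pr[Z>\mathcal N+2t]\le e^{-t}$. $\square$

### C.5 Proof of Theorem 4.1

Part (i) is Proposition B.1 together with (4) and (5). For the other parts, apply Lemma C.1 with $\kappa=3/2$ on $\mathcal E$ and with $\kappa=m$ on $\mathcal E^c$. Since $J_*\le2V$,
$$\mathcal R(\widehat f)\le12(J_*+W)+8m(2V+W)\mathbb 1_{\mathcal E^c}.\tag{15}$$

**Step 1. Expected risk.** We have $\mathcal E\in\mathscr F_2$ and $\mathbb E[W\mid\mathscr F_2]\le\sigma_0^2\widehat{\mathcal N}/n_2\le\sigma_0^2$. Take expectations in (15). Lemmas C.3 and C.4, with $m\le n\le2n_2$, give
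$$\mathbb E\,\mathcal R(\widehat f)\le\frac{160V}m+\frac{24\sigma_0^2}n\,\mathbb E\widehat{\mathcal N}+\frac{8\sigma_0^2}{n^8}.\tag{16}$$
As $V\le C_L\Gamma_*^2$ and $\widehat{\mathcal N}\le m$, this proves (ii).

**Step 2. High probability.** Take $t=\lceil\log(2/\delta)\rceil\le t_\delta$. On $\mathcal E$ we have $\boldsymbol\Sigma+\widehat{\mathbf C}\preceq\frac52\widehat{\mathbf C}$, and hence $W\le\frac52\boldsymbol\zeta^\top(\boldsymbol\Sigma+\widehat{\mathbf C})^{-1}\boldsymbol\zeta$. By (15) and Lemmas C.3–C.5,
$$\mathcal R(\widehat f)\le12\Big[\frac{66Vt}m+\frac{5\sigma_0^2(\mathcal N+2t)}{2n_2}\Big]$$
except with probability $2e^{-t}+n^{-9}\le\delta+n^{-9}$. This gives the first inequality in (9). The second follows from $\mathcal N\le m$ and $n_2\ge n/2$.

**Step 3. Consistency.** In the regime of (iv), $H_n\asymp\log d$ and $m\asymp d^{\ell_0}(\log d)^2$. Thus $m/(d+H_n)\to\infty$ and $mH_n/n\to0$, which gives the width condition. By (A2), $\Gamma_*^2\le d^{\ell_0}B_*^2$, so both $\Gamma_*^2/m$ and $m/n$ are $O((\log d)^{-2})$. Substitution in (8) and (9) gives the stated rates, and Markov's inequality gives convergence in probability. $\square$

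## D ADDITIONAL CONSEQUENCES

Theorem C.1 of the source paper restates its main theorem with some extra detail. Most of this is immediate from Proposition B.1, (8), and (16). The next proposition supplies the three remaining assertions.

**Proposition D.1.** *In the setting of Theorem 4.1(i), $\widehat K$ is not a constant multiple of $K_{\rm RF}$, and $a_gb\in\mathcal V_1\setminus\mathcal V_0$. In the setting of Theorem 4.1(ii), with $\mathcal A=\min_{\mathbf a}\big(\|f^*-\mathbf a^\top\boldsymbol\psi\|_{L^2}^2+\lambda\|\mathbf a\|_2^2\big)$,*
$$\mathbb E\,\mathcal R(\widehat f)\le12\,\mathbb E\mathcal A+\frac{12\sigma_0^2}n\,\mathbb E\widehat{\mathcal N}+\frac{24(B_*^2+\sigma_0^2)}{n^8}.$$

*Proof.* **Step 1. The kernel.** On the diagonal, $\widehat K/K_{\rm RF}=\frac12+2a_g^2$. If this were constant, the continuous function $a_g$ would be constant, contrary to Proposition B.1.

**Step 2. The explicit new function.** Suppose $F=a_gb\in\mathcal V_0$. Choose a great circle on which $h$ is nonconstant. It splits into finitely many arcs on which $h,b,F$ are trigonometric polynomials of degree at most one. On one of these arcs $h$ is nonconstant, and there
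$$b\,(e^h-1)=2F\,(e^h+1).$$
For these three trigonometric polynomials, the identity extends to all complex angles. There $h$ takes every complex value, including every odd multiple of $\mathrm i\pi$. So $b$ has infinitely many zeros modulo $2\pi$ and vanishes identically. This contradicts $b\ge1/2$ on the arc.

**Step 3. The numerical constants.** The minimizer $\mathbf a_\lambda=(\boldsymbol\Sigma+\lambda\mathbf I)^{-1}\int f^*\boldsymbol\psi\,d\mu$ is $\mathscr F_1$-measurable, so $\mathbb E[J(\mathbf a_\lambda)\mid\mathscr F_1]\le2\mathcal A$. Given $\mathscr F_2$, the last term of (13) is centered and the others are fixed. On $\mathcal E$, the bounds behind (14), with $\kappa=3/2$, therefore give
$$\mathbb E[\mathcal R(\widehat f)\mid\mathscr F_2]\le(1+3\kappa)J(\mathbf a_\lambda)+4\kappa\,\mathbb E[W\mid\mathscr F_2]\le6J(\mathbf a_\lambda)+12\sigma_0^2\widehat{\mathcal N}/n.$$
Averaging yields the first two terms.

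On $\mathcal E^c$, Lemma C.1 and $J_*\le J(\mathbf 0)$ give $\mathcal R(\widehat f)\le8m(B_*^2+\|f^*\|_n^2+W)$. The proof of Lemma C.4 also works conditionally on any one second-sample input $\mathbf x_i$. Its first step is unchanged. In its second step, we remove the other summands and use $\operatorname{tr}e^{-\theta\mathbf X_i}\le m$, losing a factor $e^{5\theta/6}\le2$.

Thus $\Pr[\mathcal E^c\mid\mathbf x_i]\le2n^{-9}$, and so $\mathbb E[\|f^*\|_n^2\mathbb 1_{\mathcal E^c}]\le2B_*^2n^{-9}$. The contribution of $\mathcal E^c$ is at most $8m(3B_*^2+\sigma_0^2)n^{-9}$, which is at most the last term. $\square$
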